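# Tail-averaged Kaczmarz with random reshuffling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail average of the randomized Kaczmarz iterates converges to the least-squares solution when the rows are drawn independently. In practice, rows are often shuffled and then processed in sweeps. This work determines what the tail average computes under random reshuffling. The limit is biased, and the bias obeys an explicit first-order formula whose error does not depend on the condition number. For normalized rows with leverage scores at most $\mu$, the worst-case relative excess loss is $(\frac14+o(1))\mu^2$ as $\mu\to0$. In exchange for this small bias, reshuffling removes a factor of nearly two from the variance bound. Shuffling several copies of the rows together keeps the smaller variance and eliminates the bias.

## 1. Introduction

Consider the least-squares problem
$$\min_{x\in\mathbb R^d}\|b-Ax\|^2,\tag{1}$$
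where $A\in\mathbb R^{n\times d}$ has full column rank, nonzero rows $a_i^\top$, and $n>d$. The solution is $x_\star=A^+b$, and its residual is $r=b-Ax_\star$. Any other vector $x$ incurs the *excess loss*
$$\|b-Ax\|^2-\|r\|^2=\|A(x-x_\star)\|^2 .$$
Dividing by $\|r\|^2$ gives the *relative* excess loss.

Epperly, Goldshlager, and Webber [1] showed that (1) can be solved by averaging the iterates of the randomized Kaczmarz (RK) method [2]. Their proof needs each sampled row to be independent of the current iterate. Implementations of stochastic iterations commonly give up this independence: they shuffle the data, process every row once, and shuffle again. This paper asks what tail averaging computes under such *random reshuffling*, and how quickly.

### 1.1. Tail-averaged randomized Kaczmarz

Given row indices $i_0,i_1,\ldots$, the Kaczmarz iterates and their tail average are
$$x_{t+1}=x_t+\frac{b_{i_t}-a_{i_t}^\top x_t}{\|a_{i_t}\|^2}\,a_{i_t},\qquad \overline x_t=\frac1{t-t_{\rm b}}\sum_{j=t_{\rm b}}^{t-1}x_j,\tag{2}$$
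where $t_{\rm b}$ is a burn-in time. Tail-averaged randomized Kaczmarz (TARK) draws the indices independently with probabilities $p_i=\|a_i\|^2/\|A\|_{\rm F}^2$. Its guarantees involve the Demmel condition number $\kappa=\|A^+\|\,\|A\|_{\rm F}$.

**Theorem 1** (Independent sampling [1, 3]). *The RK iterates and their tail average satisfy*
$$\mathbb E\|x_t-x_\star\|^2\le(1-\kappa^{-2})^t\|x_0-x_\star\|^2+\|A^+\|^2\|r\|^2,\tag{3}$$
$$\mathbb E\|\overline x_t-x_\star\|^2\le(1-\kappa^{-2})^{t_{\rm b}}\|x_0-x_\star\|^2+\frac{2\kappa^2-1}{t-t_{\rm b}}\|A^+\|^2\|r\|^2.\tag{4}$$

For unit rows, (2) is stochastic gradient descent (SGD) with step size $\gamma=1$. Several lines of work treat dependent sampling, but they do not describe the reshuffled tail average at this step size:

- Reshuffled Kaczmarz converges exponentially on consistent systems [4]. There is no bias in that case.
- Reshuffled SGD has a well-developed theory for $\gamma=\mathcal O(1/n)$ [5], which Liu [6] extended to $\gamma\le1/6$. Liu bounds the limiting relative excess loss by a multiple of $\min\{\gamma,n\gamma^2\}$. For fixed $\gamma$, this bound does not improve as rows are added.
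- Emmanouilidis, Vlatakis-Gkaragkounis, and Vidal [7] bound the bias of reshuffled SGD by $\mathcal O(\gamma)$ for small $\gamma$. A recent survey [8, Sec. 7.4] reports that no lower bounds on this bias are known.
- Markovian sampling also biases constant-step SGD [9], and that bias has been expanded in powers of the step size [10].

### 1.2. Tail-averaged shuffled Kaczmarz

Algorithm 1 defines *tail-averaged shuffled Kaczmarz* (TASK). A sweep uses every equation once regardless of its scale, so the natural target is the problem with normalized rows. **Until Section 3, assume $\|a_i\|=1$ for all $i$.**

> **Algorithm 1.** Tail-averaged shuffled Kaczmarz (TASK)
>
> **Require:** $A$, $b$, initial estimate $x_0$, burn-in time $t_{\rm b}$, and final time $t$
>
> 1. Form $i_0,i_1,\ldots$ by concatenating independent, uniformly random permutations of $\{1,\ldots,n\}$.
> 2. Run the iteration (2) and return $\overline x_t$.

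With no small step size available, the analysis uses a different small parameter. The *leverage scores* and the *coherence* of $A$ are
$$\mu_i=a_i^\top(A^\top A)^{-1}a_i,\qquad\mu=\max_i\mu_i,\qquad\text{and they satisfy}\quad d/n\le\mu\le\min\{1,\kappa^2/n\}.$$
The coherence can equal $d/n$ even when $A$ is very ill-conditioned. Below, $C$ denotes a universal constant that can change between appearances.

**Theorem 2** (Bias of TASK). *As $t\to\infty$ with $t_{\rm b}\le t/2$, the TASK estimator converges almost surely to a deterministic vector $x_\infty$ that does not depend on $x_0$. Define the diagonal matrix $\Psi$ by*
$$\Psi_{ii}=a_i^\top\psi(A^\top A)\,a_i\in[0,\mu_i],\qquad\psi(h)=\frac1h-\frac{1-e^{-h}}{h^2}.$$
*Then*
$$\bigl\|A\bigl(x_\infty-x_\star-A^+\Psi r\bigr)\bigr\|\le C\mu^{5/4}\|r\|.\tag{5}$$
*Moreover,*
$$\|A(x_\infty-x_\star)\|\le\min\Bigl\{\tfrac12\mu+C\mu^{5/4},\ \sqrt{2+1/n}\Bigr\}\,\|r\|.\tag{6}$$

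To first order, (5) says that reshuffling gives equation $i$ the weight $1+\Psi_{ii}$. When $n\gg\kappa^2$, the extra weight $\Psi_{ii}$ is close to the leverage score $\mu_i$. The constant $\frac12$ in (6) is optimal; see Subsection 2.2. The second bound in (6) gives $\|b-Ax_\infty\|\le2\|r\|$ for every problem.

The next result describes the error after finitely many sweeps.

**Theorem 3** (Mean square error bound for TASK). *If $0\le t_{\rm b}<t$ are multiples of $n$, then*
$$
\begin{aligned}
\bigl(\mathbb E\|A(\overline x_t-x_\star)\|^2\bigr)^{1/2}\le{}&\underbrace{\frac{C\kappa}{\sqrt{t-t_{\rm b}}}\Bigl(1+\frac n{4\kappa^2}\Bigr)^{-t_{\rm b}/(2n)}\|x_0-x_\star\|}_{\text{initial error}}\\
&+\Biggl[\underbrace{\sqrt{\frac{n\mu}{t-t_{\rm b}}}}_{\text{variance}}+\underbrace{C\mu}_{\text{bias}}+\frac{C\kappa^2}{t-t_{\rm b}}\Biggr]\|r\|.
\end{aligned}
$$

Both theorems are proved in Subsection 2.1.

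The variance term dominates the bracket when $\kappa^4/(n\mu)\ll t-t_{\rm b}\ll n/\mu$, so the bias matters only after roughly $1/\mu$ sweeps. Since $\|v\|\le\|A^+\|\|Av\|$, Theorem 3 replaces the prefactor $2\kappa^2-1$ in (4) by $n\mu\le\kappa^2$ in this range.

Leverage-type prefactors are familiar from the analysis of averaged SGD [11]. The gain due to reshuffling is the factor of two, which Table 1 isolates.

| Sampling | Variance term | Limit as $t\to\infty$ |
|---|---|---|
| Independent (Proposition 2) | $=(2d-1)/(t-t_{\rm b})$ | $0$ |
| Reshuffled (Theorems 2 and 3) | $\le d/(t-t_{\rm b})$ | $\mathcal O(d^2/n^2)$ |
| Balanced (Theorem 4) | $\le d/(t-t_{\rm b})$ | $0$ |

*Table 1. Leading terms in the relative excess loss of the tail average when all leverage scores equal $d/n$.*

## 2. Analysis of tail-averaged shuffled Kaczmarz

Subsection 2.1 proves the main theorems, Subsection 2.2 shows that the bias bound is sharp, and Subsection 2.3 makes the comparison with independent sampling.

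Write $H=A^\top A$, $\Pi=AA^+$, and $\sigma=\|A^+\|^{-1}=\sqrt n/\kappa$. Note that $1/n\le\mu\le\sigma^{-2}$. For a random vector $Y$, set $\|Y\|_{L_2}=(\mathbb E\|Y\|^2)^{1/2}$. The symbol $\lesssim$ hides a universal constant, and integrals without limits run over $(0,1)$. After translating the iterates, assume that $x_\star=0$, so $b=r$ and $A^\top r=0$.

### 2.1. Proof of main theorems

The proof generates a permutation from independent random times and then deletes one row at a time, in the spirit of the Efron–Stein inequality [12]. It consists of four lemmas followed by two main calculations.

**One sweep in continuous time.** Fix a deterministic starting point $x(0)$. Let $U_1,\ldots,U_n$ be independent and uniform on $(0,1)$, and process row $i$ at time $U_i$. Let $x(u)$ be the iterate after all rows with $U_i<u$ have been processed. Row $i$ adds $s_ia_i$ to the iterate, where $s_i=r_i-a_i^\top x(U_i)$.

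For $\alpha<u$, let $\Phi(u,\alpha)$ be the product of the projections $I-a_la_l^\top$ with $\alpha<U_l<u$, with later factors on the left. Set $\Phi(u,\alpha)=0$ for $u\le\alpha$. The *echo*
$$R_{jk}(u,\alpha)=a_j^\top\Phi(u,\alpha)\,a_k\in[-1,1]$$
measures how much of a step along $a_k$ at time $\alpha$ is visible to row $j$ at time $u$.

Skipping a row amounts to setting its time to $\infty$. For a function $Y$ of the times and a set $D$ of rows, let $Y^D$ be its value when the rows in $D$ are skipped. Write $Y^j$ for $Y^{\{j\}}$, and put $\partial_jY=Y-Y^j$. Let $\mathbb E_j$ average over $U_j$ alone, and put $\Delta_jY=Y-\mathbb E_jY$. The operators $\Delta_j$ are commuting orthogonal projections in $L_2$, and $\Delta_jY=\Delta_j\partial_jY$. Finally, define
$$z_i(u)=r_i-a_i^\top x^i(u).$$
This function does not depend on $U_i$, and $s_i=z_i(U_i)$.

The following facts follow from the update rule. Deleting a row gives
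$$\partial_jx(u)=s_j\Phi(u,U_j)a_j,\qquad\partial_j\Phi(u,\alpha)=-\Phi(u,U_j)a_ja_j^\top\Phi(U_j,\alpha),\tag{7}$$
and therefore
$$z_i(u)=r_i-a_i^\top x(u)+s_iR_{ii}(u,U_i).\tag{8}$$
Each projection reduces $\|v\|^2$ by $(a_j^\top v)^2$, so
$$\sum_{j\notin D}R^D_{jk}(U_j,\alpha)^2\le1.\tag{9}$$
Row $i$ changes $\|x\|^2$ by $r_i^2-(s_i-r_i)^2$, so
$$\|x(1)\|^2-\|x(0)\|^2=\|r\|^2-\|s-r\|^2.\tag{10}$$

The model is also *shift invariant*: the law of the ordered list of rows processed during $(\alpha,u)$ depends only on $u-\alpha$. Last, given the permutation $\pi$, each of the $n+1$ gaps between the times has mean $1/(n+1)$. Thus, the discrete iterates $x_0,\ldots,x_n$ of the sweep satisfy
$$\frac1n\sum_{j=0}^{n-1}x_j=\Bigl(1+\frac1n\Bigr)\mathbb E[\tilde x\mid\pi]-\frac1nx(1),\qquad\text{where }\tilde x=\int x(u)\,du.\tag{11}$$

**Dependence within a sweep.** The last term in (8) is the source of the bias. It multiplies a step by its own later echo. These two factors are dependent, because a row that has been used cannot appear again. The first two lemmas control this dependence.

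Call a bounded scalar function $Y$ of the times *$\alpha$-causal* if $\partial_jY=0$ whenever $U_j>\alpha$. For example, $z_i(\alpha)$ is $\alpha$-causal. If $Y$ is $\alpha$-causal, so are $Y^l$ and $\partial_lY$. For a set $S$ of rows, write $\partial_S=\prod_{j\in S}\partial_j$, and define
$$\|Y\|_{(p)}^2=\sum_{|S|\le p}\|\partial_SY\|_{L_2}^2 .$$
Since $\partial_S\partial_l=\partial_{S\cup\{l\}}$ and $Y^l=Y-\partial_lY$, it holds for $p\le2$ that
$$\sum_l\|\partial_lY\|_{(p)}^2\lesssim\|Y\|_{(p+1)}^2,\qquad\|Y^l\|_{(p)}\lesssim\|Y\|_{(p+1)}.\tag{12}$$

**Lemma 1** (Sensitivity of the steps). *For each integer $p\ge0$,*
$$\sum_i\int\|z_i(\alpha)\|_{(p)}^2\,d\alpha\le(p+1)\|s\|_{L_2}^2 .$$

*Proof.* If $i\in S$, then $\partial_Sz_i=0$. Otherwise, $\int\|\partial_Sz_i(\alpha)\|_{L_2}^2d\alpha=\|\partial_Ss_i\|_{L_2}^2$. List the elements $j_1,\ldots,j_k$ of a nonempty set $S\not\ni i$ in order of increasing time. Repeated use of (7) gives
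$$\partial_Ss_i=(-1)^k\,R_{ij_k}(U_i,U_{j_k})\cdots R_{j_2j_1}(U_{j_2},U_{j_1})\,s_{j_1}.$$
Square this identity and sum over $i,j_k,\ldots,j_2$ in that order, applying (9) each time. The remaining sum over $j_1$ is $\|s\|^2$. Hence, each size $k=0,\ldots,p$ contributes at most $\|s\|_{L_2}^2$. ∎

**Lemma 2** (Echo bounds). *Let $Y$ be $\alpha$-causal, and let $R(u)=R^D_{jk}(u,\alpha)$ for any rows $j,k$.*

*(a) If $|D|\le3$, then $\mathbb E\bigl[Y^2\int R^2\bigr]\lesssim\mu\|Y\|_{(1)}^2$.*

*(b) If $|D|\le2$ and $\phi$ is a deterministic function with $|\phi|\le1$, then $\bigl\|Y\int\phi R\bigr\|_{L_2}\lesssim\mu\|Y\|_{(2)}$.*

*(c) If $D=\{i\}$ and $j=k=i$, then*
$$\Bigl|\mathbb E\Bigl[Y\int R\Bigr]-\gamma_i(\alpha)\,\mathbb EY\Bigr|\lesssim\mu^{5/4}\|Y\|_{(1)},\qquad\gamma_i(\alpha)=a_i^\top H^{-1}\bigl(I-e^{-(1-\alpha)H}\bigr)a_i .$$

The proof of Lemma 2 appears in Appendix A.

**Lemma 3** (Average over one sweep). *Define $\delta_i=\Delta_is_i$ and $\eta_i=s_i\int R_{ii}(u,U_i)\,du$. Then*
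$$A\tilde x=(A^+)^\top\bigl(x(0)-x(1)\bigr)+\Pi\delta+\Pi\eta.\tag{13}$$
*Moreover, $\mathbb E\delta=0$, and*
$$\|\eta\|_{L_2}\lesssim\mu\|s\|_{L_2},\qquad\|\Pi\delta\|_{L_2}^2\le\mu\|s-r\|_{L_2}^2+C\mu^{3/2}\|s\|_{L_2}^2 .$$

*Proof.* Since $\mathbb E_is_i=\int z_i$, integrating (8) gives $s-\delta=r-A\tilde x+\eta$. Apply $\Pi=(A^+)^\top A^\top$ and use $A^\top s=x(1)-x(0)$ to obtain (13). The identity $\mathbb E\delta=0$ holds by definition.

Next, condition on $U_i=\alpha$ and apply Lemma 2(b) with $Y=z_i(\alpha)$. This gives
$$\|\eta_i\|_{L_2}^2\lesssim\mu^2\int\|z_i(\alpha)\|_{(2)}^2\,d\alpha,$$
and Lemma 1 bounds the sum over $i$.

It remains to bound $\|\Pi\delta\|_{L_2}^2=\sum_{i,j}\Pi_{ij}\mathbb E[\delta_i\delta_j]$. Because $\delta_i=\Delta_i(s_i-r_i)$, the diagonal terms total at most $\mu\|s-r\|_{L_2}^2$.

For $i\ne j$, put $G_{ij}=\partial_js_i=-s_jR_{ij}(U_i,U_j)$. This variable vanishes unless $U_j<U_i$, so $G_{ij}G_{ji}=0$. Using $\Delta_i\Delta_j=I-\mathbb E_i-\mathbb E_j\Delta_i$, it follows that
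$$\mathbb E[\delta_i\delta_j]=\mathbb E\bigl[(\Delta_i\Delta_jG_{ij})\,G_{ji}\bigr]=-\mathbb E\bigl[(\mathbb E_iG_{ij})\,G_{ji}\bigr]-\mathbb E\bigl[(\Delta_iG_{ij})(\mathbb E_jG_{ji})\bigr].$$
On the event $U_j<U_i$, the step $s_j$ equals $z_j^i(U_j)$. Consequently,
$$\mathbb E_iG_{ij}=-z_j^i(U_j)\int R_{ij}^{\{i,j\}}(u,U_j)\,du .$$
Lemma 2(b) and (12) give $\|\mathbb E_iG_{ij}\|_{L_2}\lesssim\mu Z_j$, where $Z_j^2=\int\|z_j(\alpha)\|_{(3)}^2d\alpha$. Now use $\sum_i\Pi_{ij}^2=\mu_j$ and Lemma 1:
$$\sum_{i\ne j}\bigl|\Pi_{ij}\mathbb E[\delta_i\delta_j]\bigr|\lesssim\mu\Bigl(\sum_{i,j}\Pi_{ij}^2Z_j^2\Bigr)^{1/2}\Bigl(\sum_{i\ne j}\|G_{ji}\|_{L_2}^2\Bigr)^{1/2}\lesssim\mu^{3/2}\|s\|_{L_2}^2 .$$
This completes the proof. ∎

**Lemma 4** (Convergence to a horizon). *Every deterministic $v$ satisfies $\mathbb E\|\Phi(1,0)v\|^2\le(1+\sigma^2/4)^{-1}\|v\|^2$. After $\tau$ sweeps, the TASK iterate satisfies*
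$$\|x_{n\tau}\|_{L_2}\le(1+\sigma^2/4)^{-\tau/2}\|x_0\|+C\|r\|/\sigma .$$

*Proof.* By (8), $|a_i^\top x(u)|\le|z_i(u)-r_i|+|s_i|$. Hence,
$$\sigma\Bigl(\int\mathbb E\|x(u)\|^2du\Bigr)^{1/2}\le\|s-r\|_{L_2}+\|s\|_{L_2}.\tag{14}$$
First take $r=0$ and $x(0)=v$. Then $\|x(u)\|$ is nonincreasing, so (10) and (14) give
$$\sigma^2\,\mathbb E\|x(1)\|^2\le4\bigl(\|v\|^2-\mathbb E\|x(1)\|^2\bigr).$$
This is the first claim.

By linearity and the independence of the sweeps, it suffices to prove the second claim for $x_0=0$. Concatenate the sweeps into a path on $[0,\infty)$, and put $N(u)=\|x(u)\|_{L_2}$. By (10), the sum of $\|s-r\|^2$ over the first $K$ sweeps is at most $K\|r\|^2$. Thus, (14) gives
$$\int_0^KN(u)^2\,du\le9K\|r\|^2/\sigma^2 .$$
The iterate $x(K)$ is the sum of a contraction applied to $x(\alpha)$ and the iterate obtained by restarting from zero at time $\alpha$. Therefore, $N(K)\le N(\alpha)+N(K-\alpha)$ for integers $0\le\alpha\le K$. When $K=1$, shift invariance gives the same inequality for all $\alpha\in(0,1)$.

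If $\sigma\ge1$, integrate over $\alpha$ to obtain $N(1)\le6\|r\|/\sigma$. The recursion $N(\tau+1)\le(4/5)^{1/2}N(\tau)+N(1)$ then gives the result.

If $\sigma<1$, use the bound $N(\tau)^2\le N(u)^2+\|r\|^2$ for $\tau-1<u<\tau$, which holds because row $i$ increases $\|x\|^2$ by at most $r_i^2$. It gives $\sum_{\tau=0}^KN(\tau)^2\le10K\|r\|^2/\sigma^2$. Averaging over $\alpha=0,\ldots,K$ yields $N(K)\le2\sqrt{10}\,\|r\|/\sigma$. ∎

*Proof of Theorem 2.* Each sweep is an affine map. Its linear part has norm less than one, because the rows span $\mathbb R^d$. This bound is uniform over the finitely many permutations.

Extend the sequence of permutations to negative times and iterate from the remote past. This produces a bounded trajectory $y_j$ whose sweeps form a stationary ergodic sequence, and $x_j-y_j\to0$. By the ergodic theorem, the full averages converge almost surely to $x_\infty=\frac1n\sum_{j=0}^{n-1}\mathbb Ey_j$. So do the tail averages with $t_{\rm b}\le t/2$.

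A sweep is affine and independent of its starting point. Hence, these means can be computed from one sweep started at $m=\mathbb Ey_0$. For this sweep, write $m(u)=\mathbb Ex(u)$ and $\overline m=\int m(u)\,du$. Then $m(0)=m(1)=m$, and (11) gives
$$x_\infty=\overline m+\tfrac1n(\overline m-m).$$
Since $\mathbb E\|x(1)\|^2\ge\|m\|^2$, identity (10) also gives $\|s\|_{L_2}\le2\|r\|$.

Next, define
$$\varepsilon_i(u)=\mathbb E\bigl[s_iR_{ii}(u,U_i)\bigr],\qquad\overline\varepsilon=\int\varepsilon(u)\,du,\qquad\mathcal E^2=\int\|\varepsilon(u)\|^2du .$$
The mean path is $m(u)=m+A^\top\int_0^u\mathbb Ez(\alpha)\,d\alpha$. By (8),
$$\mathbb Ez(u)=r-Am(u)+\varepsilon(u),\qquad m'(u)=A^\top\bigl(\varepsilon(u)-Am(u)\bigr).\tag{15}$$
Let $\omega$ be a left singular vector of $A$ with squared singular value $h\in(0,n]$. The function $f(u)=\omega^\top Am(u)$ solves $f'=h(\omega^\top\varepsilon-f)$ with $f(0)=f(1)$. Therefore,
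$$\int f=\int\omega^\top\varepsilon,\qquad f(0)=\int g\,\omega^\top\varepsilon,\qquad\text{where }g(u)=\frac{he^{-(1-u)h}}{1-e^{-h}} .$$
Here, $\int(1-g)=0$ and $\int(1-g)^2=\frac h2\coth\frac h2-1\le\frac n2$. Apply Cauchy–Schwarz with the kernels $1-g$ and $1+(1-g)/n$, and sum over the singular vectors:
$$A\overline m=\Pi\overline\varepsilon,\qquad\|A(\overline m-m)\|^2\le\frac n2\mathcal E^2,\qquad\|Ax_\infty\|^2\le\Bigl(1+\frac1{2n}\Bigr)\mathcal E^2.\tag{16}$$
Since $|R_{ii}(u,U_i)|\le\mathbf 1\{U_i<u\}$, it holds that $\mathcal E^2\le\frac12\|s\|_{L_2}^2\le2\|r\|^2$. This proves the second bound in (6).

For a finer estimate of $\mathcal E$, shift invariance and Lemma 2(a) with $Y=1$ give
$$|\varepsilon_i(u)|\le\|s_i\|_{L_2}\Bigl(\int\mathbb ER^i_{ii}(u,\alpha)^2\,d\alpha\Bigr)^{1/2}\lesssim\mu^{1/2}\|s_i\|_{L_2}.$$
Now apply Lemma 2(b) with $Y=1$ and $\phi$ proportional to $\varepsilon_i$:
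$$\int\varepsilon_i^2=\mathbb E\Bigl[s_i\int\varepsilon_i(u)R_{ii}(u,U_i)\,du\Bigr]\lesssim\mu^{3/2}\|s_i\|_{L_2}^2 .$$
Thus, $\mathcal E\lesssim\mu^{3/4}\|r\|$. Since $1/n\le\mu$, the relations (16) imply
$$\|Ax_\infty-\Pi\overline\varepsilon\|\lesssim\mu^{5/4}\|r\|,\qquad\tfrac1n\|Am\|\lesssim\mu\|r\|.\tag{17}$$

Last, evaluate $\overline\varepsilon$. Condition on $U_i=\alpha$, and apply Lemma 2(c) with $Y=z_i(\alpha)$. Together with Lemma 1, this gives
$$\overline\varepsilon_i=\int\gamma_i(\alpha)\,\mathbb Ez_i(\alpha)\,d\alpha+\rho_i,\qquad\|\rho\|\lesssim\mu^{5/4}\|r\| .$$
Periodicity and (15) give
$$0=\int m(u)^\top m'(u)\,du=\int\bigl(Am(u)\bigr)^\top\bigl(\varepsilon(u)-Am(u)\bigr)\,du .$$
By this orthogonality, $\int\|\mathbb Ez(\alpha)-r\|^2d\alpha\le\mathcal E^2$. Since $0\le\gamma_i\le\mu_i$ and $\int\gamma_i=\Psi_{ii}$, it follows that
$$\|\overline\varepsilon-\Psi r\|\le\mu\mathcal E+\|\rho\|\lesssim\mu^{5/4}\|r\| .$$
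Combining this estimate with (17) proves (5). The first bound in (6) follows because $\Pi\Psi r=\Pi(\Psi-\frac\mu2I)r$ and $\|\Psi-\frac\mu2I\|\le\frac\mu2$. ∎

*Proof of Theorem 3.* The average covers $T=(t-t_{\rm b})/n$ sweeps, indexed by $\tau=0,\ldots,T-1$. Let $w_0,\ldots,w_T$ be their endpoints. Define
$$\Lambda=\max_\tau\|w_\tau\|_{L_2},\qquad B^2=T\|r\|^2+\Lambda^2 .$$
By (10), the step vectors of these sweeps satisfy $\sum_\tau\|s^{(\tau)}-r\|_{L_2}^2\le B^2$ and $\sum_\tau\|s^{(\tau)}\|_{L_2}^2\le4B^2$.

Apply Lemma 3 to each sweep, conditionally on the earlier sweeps. In the sum of the identities (13), the first terms telescope and the vectors $\Pi\delta^{(\tau)}$ are martingale differences. Since $\sqrt{\mu+C\mu^{3/2}}\le\sqrt\mu+C\mu$, it follows that
$$\Bigl\|\frac1T\sum_\tau A\tilde x^{(\tau)}\Bigr\|_{L_2}\le\frac{2\Lambda}{\sigma T}+\frac{\sqrt\mu\,B}T+\frac{C\mu B}{\sqrt T}.\tag{18}$$
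Put $W=\sum_{\tau=1}^T(w_\tau-m)$, with $m$ as in the previous proof. Then (11) and Jensen's inequality give
$$\|A\overline x_t\|_{L_2}\le\Bigl(1+\frac1n\Bigr)\Bigl\|\frac1T\sum_\tau A\tilde x^{(\tau)}\Bigr\|_{L_2}+\frac{\|Am\|}n+\frac{\|AW\|_{L_2}}{nT}.\tag{19}$$

To bound the last term, let $M=\mathbb E\Phi(1,0)$. The endpoints satisfy $w_{\tau+1}-m=M(w_\tau-m)+\zeta_\tau$, where the $\zeta_\tau$ are martingale differences with $\|\zeta_\tau\|_{L_2}\le\Lambda$. The Efron–Stein inequality $\|Y-\mathbb EY\|_{L_2}^2\le\sum_j\|\Delta_jY\|_{L_2}^2$ and (7) also give $\|\zeta_\tau\|_{L_2}\le\|s^{(\tau)}\|_{L_2}$. Hence,
$$\|(I-M)W\|_{L_2}=\Bigl\|M(w_0-w_T)+\sum_\tau\zeta_\tau\Bigr\|_{L_2}\lesssim\min\{\sqrt T\Lambda,\,B\}.$$
For deterministic $v$, the first projection of a sweep reduces $\|v\|^2$ by $\|Av\|^2/n$ on average. Together with Lemma 4, this shows that
$$\max\Bigl\{\frac{\|Av\|^2}n,\frac{\|v\|^2}{1+4\sigma^{-2}}\Bigr\}\le\|v\|^2-\mathbb E\|\Phi(1,0)v\|^2\le\|v\|^2-\|Mv\|^2\le2\|v\|\,\|(I-M)v\| .$$
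Consequently, $\|Av\|^2\le4n(1+4\sigma^{-2})\|(I-M)v\|^2$ for every $v$. Using $1/n\le\mu$,
$$\frac{\|AW\|_{L_2}}{nT}\lesssim\sqrt\mu\Bigl(\frac\Lambda{\sqrt T}+\frac B{\sigma T}\Bigr).\tag{20}$$

Now set $\theta=1/(\sigma\sqrt T)=\kappa/\sqrt{t-t_{\rm b}}$. Observe that $\sqrt{\mu/T}\le\theta$ and $B\le\sqrt T\|r\|+\Lambda$. Combining (17)–(20) yields
$$\|A\overline x_t\|_{L_2}\le\sqrt{\frac\mu T}\,\|r\|+C\bigl(\mu+\theta\sqrt\mu\bigr)\|r\|+C\bigl(\theta+\sqrt\mu\bigr)\frac\Lambda{\sqrt T}.$$
Lemma 4 gives $\Lambda\le\Lambda_0+C\|r\|/\sigma$, where $\Lambda_0=(1+\sigma^2/4)^{-t_{\rm b}/(2n)}\|x_0\|$. The last term is therefore at most $C\theta\Lambda_0+C(\theta^2+\theta\sqrt\mu)\|r\|$. The inequality $2\theta\sqrt\mu\le\theta^2+\mu$ completes the proof. ∎

### 2.2. Optimality of the bias bound

Formula (5) shows where to look for hard problems. Half of the residual should lie on rows of large leverage and half on rows of negligible leverage.

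**Proposition 1** (Worst-case bias). *Over all inconsistent problems with unit rows and coherence at most $\mu$,*
$$\sup\frac{\|b-Ax_\infty\|^2}{\|b-Ax_\star\|^2}=1+\Bigl(\frac14+o(1)\Bigr)\mu^2\qquad\text{as }\mu\to0 .$$

*Proof.* The upper bound follows from (6). For the lower bound, let $k$ be even, $n=2k^2$, and $d=k+2$. Divide the rows into $k$ small groups of size $k$ and one large group of size $k^2$. Let $g(i)\in\{1,\ldots,k+1\}$ be the group of row $i$, and choose signs $\chi_i=\pm1$ that sum to zero in each group. With $e_1,\ldots,e_d$ the standard basis, define
$$a_i=\frac{e_{g(i)}+\chi_ie_d}{\sqrt2},\qquad b_i=\begin{cases}\chi_i&\text{in the small groups},\\-\chi_i&\text{in the large group}.\end{cases}$$
Then $A^\top b=0$, so $r=b$. Also, $H=\operatorname{diag}(k/2,\ldots,k/2,k^2/2,k^2)$, and the coherence is $1/k+1/(2k^2)$.

In the small groups, $\Psi_{ii}=1/k+\mathcal O(k^{-2})$. In the large group, $\Psi_{ii}=\mathcal O(k^{-2})$. Since $\chi\in\operatorname{range}(A)$,
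$$\frac{\|\Pi\Psi r\|}{\|r\|}\ge\frac{\chi^\top\Psi r}n=\frac1{2k}+\mathcal O(k^{-2}).$$
Take the smallest even $k$ for which the coherence is at most $\mu$, and apply (5). ∎

### 2.3. Comparison with independent sampling

Theorems 1 and 3 are both upper bounds. The next calculation, based on the summation argument of Polyak and Juditsky [13], confirms that independent sampling really does pay the extra factor. It starts at the solution to isolate the variance.

**Proposition 2** (Variance of TARK). *Suppose all leverage scores equal $d/n$ and $x_0=x_\star$. With $N=t-t_{\rm b}$, the TARK estimator satisfies*
$$\Bigl|\,\|A(\overline x_t-x_\star)\|_{L_2}-\sqrt{(2d-1)/N}\,\|r\|\,\Bigr|\le\frac{3\kappa^2}N\|r\| .$$

*Proof.* Write $x_{j+1}=x_j-Hx_j/n+\xi_j$, where the $\xi_j$ are martingale differences. Summation gives
$$A\overline x_t=\frac nN(A^+)^\top(x_{t_{\rm b}}-x_t)+\frac nN\sum_{j=t_{\rm b}}^{t-1}(A^+)^\top\xi_j .$$
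By (3), the first term has $L_2$ norm at most $2\kappa^2\|r\|/N$. Averaging over the sampled row gives
$$n^2\,\mathbb E\|(A^+)^\top\xi_j\|^2=d\|r\|^2+(d-1)\,\mathbb E\|Ax_j\|^2,$$
$$\mathbb E\|Ax_j\|^2=\|r\|^2+n\bigl(\mathbb E\|x_j\|^2-\mathbb E\|x_{j+1}\|^2\bigr).$$
Sum over $j$ and use (3) again. The mean square of the second term differs from $(2d-1)\|r\|^2/N$ by at most $d\kappa^2\|r\|^2/N^2$. Since $d\le\kappa^2$, taking square roots proves the claim. ∎

## 3. Balanced sampling

Stacking $k$ copies of a problem leaves its solution and condition number unchanged, while dividing its coherence by $k$. Theorem 2 therefore suggests a remedy for the bias, which is to shuffle the entire averaging period at once. The same device underlies the balanced bootstrap [14]. It also accommodates unequal row norms, so this section drops the assumption $\|a_i\|=1$.

> **Algorithm 2.** Tail-averaged Kaczmarz with balanced sampling
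>
> **Require:** $A$, $b$, $x_0$, and times $t_{\rm b}<t$ such that each $(t-t_{\rm b})p_i$ is an integer
>
> 1. Draw $i_0,\ldots,i_{t_{\rm b}-1}$ independently with probabilities $p_i=\|a_i\|^2/\|A\|_{\rm F}^2$.
> 2. Form $i_{t_{\rm b}},\ldots,i_{t-1}$ by uniformly shuffling a list with $(t-t_{\rm b})p_i$ copies of each index $i$.
> 3. Run the iteration (2) and return $\overline x_t$.

**Theorem 4** (Mean square error with balanced sampling). *Let $\nu=\max_i\mu_i/p_i$, so that $d\le\nu\le\kappa^2$. Algorithm 2 satisfies*
$$
\begin{aligned}
\bigl(\mathbb E\|A(\overline x_t-x_\star)\|^2\bigr)^{1/2}\le{}&\frac{C\kappa\|A\|_{\rm F}}{t-t_{\rm b}}\,(1-\kappa^{-2})^{t_{\rm b}/2}\,\|x_0-x_\star\|\\
&+\Biggl[\sqrt{\frac\nu{t-t_{\rm b}}}+\frac{C\kappa^2}{t-t_{\rm b}}\Biggr]\|r\| .
\end{aligned}
$$

*Proof.* Put $N=t-t_{\rm b}$. Let $(A',b')$ contain $Np_i$ copies of each normalized equation $(a_i^\top,b_i)/\|a_i\|$. For every $x$,
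$$\|b'-A'x\|^2=\frac N{\|A\|_{\rm F}^2}\|b-Ax\|^2 .$$
The new problem has $N$ unit rows, solution $x_\star$, Demmel condition number $\kappa$, and coherence $\nu/N$. Step 2 is one shuffled sweep of this problem.

Conditionally on $x_{t_{\rm b}}$, apply Theorem 3 with no burn-in. Multiplying by $\|A\|_{\rm F}/\sqrt N$ and averaging over $x_{t_{\rm b}}$ gives
$$\|A(\overline x_t-x_\star)\|_{L_2}\le\frac{C\kappa\|A\|_{\rm F}}N\|x_{t_{\rm b}}-x_\star\|_{L_2}+\Bigl[\sqrt{\frac\nu N}+\frac{C(\nu+\kappa^2)}N\Bigr]\|r\| .$$
The result follows from (3). ∎

The integrality condition is harmless as $N\to\infty$. Using $\lceil Np_i\rceil$ copies changes the row weights and the solution of a fixed problem by $\mathcal O(1/N)$, so the leading term is unaffected.

Theorem 4 lowers the asymptotic prefactor in (4) from $2\kappa^2-1$ to $\nu$ by changing only how the rows are selected. For comparison, Whiting [15] obtains the prefactor $\kappa^2$ with a relaxation schedule that takes $\kappa$ as an input.

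Theorems 3 and 4 concern runs that visit every row. The $d/t$ lower bound of [1] does not apply in that regime, and methods that modify the update, such as variance reduction [16], can converge exponentially. No optimality among all multi-pass methods is claimed.

## 4. Conclusion

Under random reshuffling, the tail average no longer converges to the least-squares solution. To first order, it converges to the solution of a problem in which each equation receives an extra weight no larger than its leverage score. The worst-case relative excess loss is asymptotically $\mu^2/4$, regardless of conditioning. For tall, incoherent problems, the smaller variance outweighs this bias for many sweeps, and balanced sampling removes the bias entirely.

Some questions remain open. The absolute bound $\sqrt{2+1/n}$ and the exponent $5/4$ are not claimed to be sharp, and Theorem 3 does not cover averages over part of a sweep.

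## Appendix A. Proof of the echo bounds

This appendix proves Lemma 2. The proof uses a discrete version of the standard $L_2$ bound for a divergence in Malliavin calculus; compare [17]. For functions $F_l$ indexed by any set of rows,
$$\Bigl\|\sum_l\Delta_lF_l\Bigr\|_{L_2}^2\le\sum_l\|F_l\|_{L_2}^2+\sum_{l\ne l'}\|\partial_{l'}F_l\|_{L_2}^2.\tag{A.1}$$
Indeed, each off-diagonal term on the left equals $\mathbb E[\Delta_{l'}F_l\cdot\Delta_lF_{l'}]$, which is at most $\frac12\|\partial_{l'}F_l\|_{L_2}^2+\frac12\|\partial_lF_{l'}\|_{L_2}^2$.

Throughout, put $v(u)=\Phi^D(u,\alpha)a_k$, so that $R=a_j^\top v$. For $l\notin D$, define
$$y_l(u)=R_{lk}^{D\cup\{l\}}(u,\alpha),\qquad q_l=y_l(U_l).$$
The path $v$ jumps by $-q_la_l$ at time $U_l$, and $y_l$ does not depend on $U_l$. By (7) and (9),
$$a_l^\top v(u)=y_l(u)-q_lR^D_{ll}(u,U_l),\qquad\sum_{l\notin D}q_l^2\le1.\tag{A.2}$$
Also, $q_l=0$ unless $U_l>\alpha$, so causality gives $Yq_l=Y^lq_l$.

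*Proof of (a).* Cauchy–Schwarz gives $R^2\le\mu\|Av\|^2$. For $l\notin D$, (A.2) implies
$$|Y\,a_l^\top v(u)|\le|Y^ly_l(u)|+|\partial_lY|+|Yq_l| .$$
Averaging over $U_l$ shows that $\mathbb E\int(Y^ly_l)^2=\mathbb E(Y^lq_l)^2=\mathbb E(Yq_l)^2$. Thus,
$$\sum_{l\notin D}\mathbb E\Bigl[Y^2\int(a_l^\top v)^2\Bigr]\le6\|Y\|_{L_2}^2+3\sum_l\|\partial_lY\|_{L_2}^2 .$$
Each of the at most three rows in $D$ contributes at most $\|Y\|_{L_2}^2$ more. ∎

*Proof of (b).* Define the deterministic paths
$$w(u)=\int_u^1\phi(u')\,e^{-(u'-u)H}a_j\,du',\qquad c(u)=Aw(u).$$
Then $w(u)=H^{-1}f_u(H)a_j$ for a scalar function $f_u$ bounded by one in absolute value. Consequently,
$$|c_l(u)|\le\mu\quad\text{for all }l,\qquad\|c(u)\|^2\le\mu.\tag{A.3}$$
Moreover, $w'=Hw-\phi a_j$ and $w(1)=0$. Tracking $w^\top v$ from time $\alpha$ to time $1$ gives
$$\int\phi R=c_k(\alpha)+\sum_{l=1}^n\int c_l\,a_l^\top v-\sum_{l\notin D}F_l,\qquad\text{where }F_l=c_l(U_l)q_l .$$
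Insert (A.2) and use $\mathbb E_lF_l=\int c_ly_l$:
$$\int\phi R=c_k(\alpha)+\underbrace{\sum_{l\in D}\int c_l\,a_l^\top v}_{J_1}-\underbrace{\sum_{l\notin D}q_l\int c_l(u)R^D_{ll}(u,U_l)\,du}_{J_2}-\underbrace{\sum_{l\notin D}\Delta_lF_l}_{J_3}.\tag{A.4}$$
By (A.3), $|c_k(\alpha)|+|J_1|\le3\mu$.

For $J_2$, Cauchy–Schwarz and (A.2) give
$$Y^2J_2^2\le\sum_{l\notin D}\Bigl(\int c_l^2\Bigr)\,\mathbf 1\{U_l>\alpha\}\,(Y^l)^2\int R_{ll}^{D\cup\{l\}}(u,U_l)^2\,du .$$
Conditionally on $U_l=\alpha'>\alpha$, the weight $Y^l$ is $\alpha'$-causal. Part (a), (12), and (A.3) therefore give $\|YJ_2\|_{L_2}^2\lesssim\mu^2\|Y\|_{(2)}^2$.

For $J_3$, the identity $YF_l=Y^lF_l$ gives
$$YJ_3=\sum_{l\notin D}\Delta_l(YF_l)-\sum_{l\notin D}(\partial_lY)\int c_ly_l.\tag{A.5}$$
For distinct $l,l'\notin D$, the difference $\partial_{l'}(YF_l)$ equals $(\partial_{l'}Y)F_l$ if $U_{l'}\le\alpha$. Otherwise, it equals
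$$Y\partial_{l'}F_l=-Y\,c_l(U_l)\,R^D_{ll'}(U_l,U_{l'})\,q_{l'} .$$
By (9), (A.2), and (A.3), both $\sum_lF_l^2$ and $\sum_{l\ne l'}(\partial_{l'}F_l)^2$ are at most $\mu^2$. Hence, (A.1) bounds the mean square of the first sum in (A.5) by $2\mu^2\|Y\|_{(1)}^2$. By Cauchy–Schwarz, part (a), and (12), the mean square of the second sum is at most
$$\Bigl(\sum_l\int c_l^2\Bigr)\sum_{l\notin D}\mathbb E\Bigl[(\partial_lY)^2\int y_l^2\Bigr]\lesssim\mu^2\sum_l\|\partial_lY\|_{(1)}^2\lesssim\mu^2\|Y\|_{(2)}^2 .$$
Adding the bounds proves (b). ∎

*Proof of (c).* Use (A.4) with $\phi=1$, $D=\{i\}$, and $j=k=i$. Then $c_i(\alpha)=\gamma_i(\alpha)$. Also, $c'(u)=-Ae^{-(1-u)H}a_i$ has norm at most $\sqrt\mu/(1-u)$. By Minkowski's inequality, the vector with entries $c_l^*=\sup_{0\le u\le1-\mu}|c_l(u)|$ satisfies
$$\|c^*\|\le\|c(0)\|+\int_0^{1-\mu}\|c'(u)\|\,du\le\sqrt\mu\,\bigl(1+\log(1/\mu)\bigr).$$

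Let $\widehat R$ be any echo with a fixed starting time and at most two skipped rows. Apply part (b) on $(0,1-\mu)$ and part (a) on $(1-\mu,1)$, both with weight one:
$$\Bigl\|\int c_l\widehat R\Bigr\|_{L_2}\le\beta_l:=C\mu\,c_l^*+C\Bigl(\mu\int_{1-\mu}^1c_l^2\Bigr)^{1/2}.$$
By (A.3) and the bound on $c^*$,
$$\|\beta\|\lesssim\mu^{3/2}\bigl(1+\log(1/\mu)\bigr)\lesssim\mu^{5/4}.$$

This estimate controls all three remainders in (A.4). First, $\|J_1\|_{L_2}\le\beta_i$. Second, Cauchy–Schwarz, (A.2), and conditioning on each $U_l$ give $\|J_2\|_{L_2}\le\|\beta\|$. Third, the first sum in (A.5) has mean zero, so
$$|\mathbb E[YJ_3]|\le\sum_{l\ne i}\|\partial_lY\|_{L_2}\,\beta_l\le\|Y\|_{(1)}\|\beta\| .$$
Multiplying (A.4) by $Y$ and taking expectations proves (c). ∎
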